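\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lost in the Middle by Rotation: The Exact Position Bias of Wide Softmax Transformers at Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models use the two ends of a long prompt better than its middle. Chowdhury traced this to initialization by solving a scalar model with uniform attention. Its influence density is a decreasing curve plus an atom at the last token. We compute the influence profile of the network itself, with multi-head softmax attention, RMSNorm, MLPs and rotary encodings (RoPE).

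We take Gaussian weights, fixed depth and head dimension, and a score scale $\beta<1/4$, which includes the standard scaling for head dimensions above 16. The token embeddings are assumed to have asymptotically a common overlap. Width and length tend to infinity at any relative rate. At positions a positive fraction into the prompt, the squared Jacobian norm is then an explicit sum over paths of random N\"orlund matrices.

Under a non-resonance condition on the frequencies this sum has a continuous limit. For depth at least two, the limit has a logarithmic primacy tail and no factorial dead zone. \emph{Its minimum is interior if and only if the scores are nonzero, the hidden states share a common component, and some rotary plane makes a finite, non-integer number of turns across the context.} For small scores we show that the valley is unique and locate it.
\end{abstract}

\section{Introduction}

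The accuracy of a language model on a long prompt is often a U-shaped function of where the relevant passage is placed \cite{liu}. It is natural to ask how much of this curve is determined before training.

Chowdhury \cite{chow} studied the question by replacing every layer with $I+\tilde\alpha M$. Here $M$ is the Ces\`aro matrix of uniform causal averages and $\tilde\alpha$ is a scalar gain. At depth $H$, the influence of relative position $x$ on the last token is then proportional to
\begin{equation}\label{eq:chow}
\delta(1-x)+\sum_{r=1}^H\binom Hr\tilde\alpha^{\,r}\,\frac{(\ln 1/x)^{r-1}}{(r-1)!}.
\end{equation}
Two gaps remain. First, the passage from \eqref{eq:chow} to a transformer is heuristic. It discards the attention scores, normalization and MLPs, and treats products of random matrices as scalars. Second, the continuous part of \eqref{eq:chow} is monotone, so the right arm of its U is a single token.

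We address both gaps in a joint limit of large width and length. Theorems~\ref{thm:discrete} and~\ref{thm:cont} give the Jacobian norm of the full network. The logarithmic kernels in \eqref{eq:chow} survive, but the paths add in quadrature, and the derivative of the scores contributes at leading order.

Theorem~\ref{thm:valley} then determines exactly when the minimum is interior. The right arm comes from RoPE, which \cite{chow} argues is irrelevant at initialization. Each score does have the same distribution at every position. However, softmax depends on their \emph{joint} distribution. When the keys share a component, slow rotations correlate the scores of nearby tokens. A high-scoring token then competes with high-scoring neighbours, and a token at the edge of the window has neighbours on one side only.

\begin{framed}
\noindent\textbf{Scope.} The results concern untrained Gaussian networks of fixed depth, with a growing number of heads, under assumptions (A1)--(A3) below. The discrete law allows arbitrary rotary frequencies. The continuous limit and the shape results also need the non-resonance condition (A4). We make no claim about training or retrieval accuracy.
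\end{framed}

\section{Literature Review: Position Bias and Wide Transformers}

\paragraph{Attention Rollout.}
Wu et al.\ \cite{wu} derive primacy from products of causal attention matrices. Herasimchyk et al.\ \cite{hera} add residual mixing, and obtain a recency drift from positional logits that favour recent keys. These works and \cite{chow} analyse scalar transport models. The path expansion and logarithmic kernels of \cite{chow} are our starting point.

\paragraph{Interior Minima.}
The closest rigorous U-shape is due to Duerinckx, Geshkovski and Rossi \cite{dgr}. They prove primacy, a positive slope at the right end and a unique minimum for a retrieval score in a particle model on the circle. Their model has an explicit ALiBi decay, and their theorem assumes a short depth-time. They leave RoPE and score-dependent normalization for future work. We follow their three-part description of a U and treat both features, for a different observable, the Jacobian. Our right arm needs no decaying bias and exists at every fixed depth. Huan and Yuan \cite{huan} give sufficient conditions for a deficit in the middle, in terms of adjoint energies.

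\paragraph{Signal Propagation.}
Our scalar recursions are of the type introduced in \cite{poole,schoen}, and second-moment path counting for residual networks appears in \cite{bald}. Hron et al.\ \cite{hron} obtain the limit of infinitely many heads, and Zhu and Li \cite{zhu} treat finitely many heads, both at fixed length. Giorlandino and Goldt \cite{gg} and Alekseev \cite{alek} study propagation for equicorrelated tokens. We use the familiar layer-by-layer Gaussian conditioning. What we need in addition is to resolve a position-dependent signal of size $1/L$ while the length $L$ grows with the width.

\paragraph{Rotations and Edge Effects.}
Barbero et al.\ \cite{barbero} observe that RoPE \cite{su} produces no decay for Gaussian queries and keys. Samorodnitsky and Shen \cite{ss} show that the location of the maximum of a stationary process need not be uniform, because points near an endpoint have fewer local competitors. Our right arm is a softmax counterpart of their effect.

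\section{The Exact Calculus of the Full Jacobian}

For $a,b\in\R^n$ write $\ip ab=a^\top b/n$ and $|a|^2=\ip aa$. The Euclidean norm is $\|a\|$.

The network acts on states $h_1,\dots,h_L\in\R^d$, initially the embeddings $e_1,\dots,e_L$. Each of its $H$ blocks is an attention sublayer followed by an MLP sublayer. A sublayer computes $z_i=h_i/\sqrt{|h_i|^2+\varepsilon}$ and concatenates the outputs $o_i$ of its \emph{units} into a vector $O_i$. It then adds $\gamma WO_i$ (attention) or $\lambda WO_i$ (MLP) to $h_i$.

An attention sublayer has $d/2m$ units, the heads. A head computes $q_i=W_Qz_i$, $k_i=W_Kz_i$ and $v_i=W_Vz_i$ in $\R^{2m}$, and
\[
S_{in}=\beta\,q_i^\top R_{i-n}k_n,\qquad
A_{in}=\frac{\mathbf 1_{n\le i}\,e^{S_{in}}}{\sum_{n'\le i}e^{S_{in'}}},\qquad
o_i=\sum_nA_{in}v_n .
\]
Here $R(\varphi)$ rotates the $m$ coordinate planes by the angles $\varphi\in\R^m$, and $R_n=R(n\theta)$. Taking $\theta=0$ removes RoPE.

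An MLP sublayer has at least $d$ units, each computing $o_i=\phi(W_1z_i)$. The function $\phi:\R^2\to\R$ is $C^1$ with polynomially bounded gradient, which covers GELU and SwiGLU.

Every unit and sublayer has its own matrices. All entries are independent centred Gaussians with variance $1/\text{fan-in}$. We study
\[
J_j=\partial h_L^{\rm final}/\partial e_j\in\R^{d\times d}
\]
as $L\to\infty$, under three assumptions.
\begin{enumerate}
\item[(A1)] The width $d=d(L)$ tends to infinity, at any rate. The frequencies $\theta=\theta(L)$ are arbitrary. The parameters $H,m,\phi,\beta$, $\gamma>0$, $\lambda\ge0$ and $\varepsilon>0$ are fixed.
\item[(A2)] $0\le\beta<1/4$. The standard choice $\beta=(2m)^{-1/2}$ qualifies when $2m>16$.
\item[(A3)] The prompt is independent of the weights, $|e_i|=1$, and for some $c_0\in[0,1]$,
\[
\max_i\frac1L\sum_n|\ip{e_i}{e_n}-c_0|\to0\quad\text{in probability}.
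\]
\end{enumerate}
Equicorrelated tokens satisfy (A3). So does any text whose largest token frequency tends to zero, if vocabulary items get independent, uniformly oriented embeddings. In that case $c_0=0$. Indeed,
\[
\Big(\max_i\frac1L\sum_n\ip{e_i}{e_n}^2\Big)^2\le\frac1{L^2}\sum_{n,n'}\ip{e_n}{e_{n'}}^2,
\]
because the operator norm is at most the Frobenius norm. The right side has mean at most $1/d$ plus the largest frequency.

\subsection{The Discrete Law (N\"orlund Matrices)}

\paragraph{Path weights.}
Start from $(s,\bar s)=(1,c_0)$. On entering a sublayer, put $\nu=s/(s+\varepsilon)$ and $c=\bar s/(s+\varepsilon)$.
\begin{itemize}
\item At attention sublayer $l$, record $\nu_l=\nu$, $c_l=c$, $\delta_l=\nu-c$ and $\kappa_l=\gamma^2/(s+\varepsilon)$. Then add $\gamma^2c$ to both $s$ and $\bar s$.
\item At MLP sublayer $l$, let $X,X'\sim N(0,\nu I_2)$ be jointly Gaussian with cross-covariance $cI_2$. Record
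\[
\chi_l=1+\frac{\lambda^2\,\E\|\nabla\phi(X)\|^2}{s+\varepsilon},\qquad
\bar\chi_l=1+\frac{\lambda^2\,\E\,\nabla\phi(X)^\top\nabla\phi(X')}{s+\varepsilon}.
\]
Then add $\lambda^2\E\phi(X)^2$ to $s$ and $\lambda^2\E\phi(X)\phi(X')$ to $\bar s$.
\end{itemize}
The vectors $X,X'$ are i.i.d.\ given a common Gaussian component. Hence $0\le\bar s\le s$, the value $\bar s$ never decreases, and $1\le\bar\chi_l\le\chi_l$.

A \emph{path} is a nonempty set $\sigma=\{l_1<\dots<l_r\}$ of attention sublayers. Define
\begin{equation}\label{eq:w}
b_H=\prod_{l=1}^H\chi_l,\qquad
w_\sigma=b_H\prod_{l\in\sigma}\kappa_l\prod_{l_1\le l<l_r}\frac{\bar\chi_l}{\chi_l}>0 .
\end{equation}
None of these numbers depends on $\beta$ or $\theta$.

\paragraph{Routing matrices.}
For each $l$, independently, take independent vectors $\bar q,\bar k\sim N(0,c_lI_{2m})$ and $q',k',\xi\sim N(0,\delta_lI_{2m})$. With $q=\bar q+q'$, set
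\begin{align*}
f_l(\varphi)&=\exp\big(\beta q^\top R(\varphi)\bar k\big),\\
\eta_l(\varphi)&=\big(1+\beta q^\top R(\varphi)\xi\big)\exp\big(\beta q^\top R(\varphi)k'-\tfrac12\beta^2\delta_l\|q\|^2\big).
\end{align*}
Barred vectors are the parts of the queries and keys shared by all tokens. Primed vectors belong to one token, and $\xi$ accounts for the derivative of the scores. Define lower triangular matrices by
\[
P_l(i,n)=\frac{f_l((i-n)\theta)}{\sum_{n'\le i}f_l((i-n')\theta)},\qquad
\tilde P_l(i,n)=P_l(i,n)\,\eta_l((i-n)\theta)\qquad(n\le i).
\]
The matrix $P_l$ is a N\"orlund mean, that is, a triangular Toeplitz matrix with normalized rows. At $\beta=0$ both matrices equal the Ces\`aro matrix.

Let $\E_\sigma$ average over the vectors $q'$ of the sublayers $l_1,\dots,l_{r-1}$ only.

\begin{theorem}[Discrete law]\label{thm:discrete}
Assume (A1)--(A3). Then $\|J_L\|_F^2/d\to b_H$ in probability. For fixed $x_0>0$ and any positions $j=j(L)$ with $x_0L\le j<L$,
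\begin{equation}\label{eq:discrete}
\frac{L^2}{d}\|J_j\|_F^2-L^2\sum_\sigma w_\sigma\,
\E\Big[\big(\E_\sigma(P_{l_r}\cdots P_{l_2}\tilde P_{l_1})_{L,j}\big)^2\Big]\longrightarrow0
\end{equation}
in probability.
\end{theorem}

The sum is deterministic, so it describes a single typical initialization. The proof is in Appendix~\ref{app:discrete}.

\subsection{The Continuous Limit (Slow and Fast Rotations)}

To pass to a limit we divide the rotary planes into two groups, either of which may be empty.
\begin{enumerate}
\item[(A4)] The \emph{slow} frequencies satisfy $L\theta_{\rm slow}\to\omega$, a finite vector. The \emph{fast} frequencies have no near-resonance: for each integer vector $\mathbf n$, either $\mathbf n\cdot\theta_{\rm fast}\in2\pi\Z$ for all $L$, or $L\operatorname{dist}(\mathbf n\cdot\theta_{\rm fast},2\pi\Z)\to\infty$.
\end{enumerate}
Every fixed $\theta$ satisfies (A4), with all planes fast. So does position interpolation \cite{pi}, where $\theta=\omega/L$, and so does any scheme that keeps some frequencies fixed and interpolates the rest.

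Let $\G$ be the compact group of fast angle vectors $g$, modulo $2\pi$, with $\mathbf n\cdot g\in2\pi\Z$ for every $\mathbf n$ of the first kind. Integrals over $\G$ use its Haar probability measure. Write $f_l(t,g)$ and $\eta_l(t,g)$ for the values at slow angles $t\omega$ and fast angles $g$. With $y_r=1$ and $g_r=-(g_1+\dots+g_{r-1})$, define
\[
F_\sigma(y_0,\dots,y_{r-1})=\int_{\G^{r-1}}\eta_{l_1}(y_1-y_0,g_1)\prod_{n=1}^r
\frac{f_{l_n}(y_n-y_{n-1},g_n)}{\int_0^1\!\int_\G f_{l_n}(ty_n,g)\,dg\,dt}\;dg_1\cdots dg_{r-1}.
\]
Let $\bar F_\sigma(x)$ be the uniform average of $F_\sigma(x,x^{u_1},\dots,x^{u_{r-1}})$ over $1>u_1>\dots>u_{r-1}>0$. For $r=1$ there is no average and no outer integral. Put
\[
\mu_\sigma(x)=\E\big[(\E_\sigma\bar F_\sigma(x))^2\big].
\]

\begin{theorem}[Continuous law]\label{thm:cont}
Assume (A1)--(A4). If $j<L$ and $j/L\to x\in(0,1]$, then in probability
\begin{equation}\label{eq:main}
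\frac{L^2}{d}\|J_j\|_F^2\longrightarrow
\En_H(x)=\sum_\sigma w_\sigma\,\mu_\sigma(x)\left[\frac{(\ln1/x)^{|\sigma|-1}}{(|\sigma|-1)!}\right]^2 .
\end{equation}
Each $\mu_\sigma$ is positive and $C^2$ on $(0,1]$, and has a finite positive limit at $0$. If $\beta=0$, then $\mu_\sigma\equiv1$.
\end{theorem}

Appendix~\ref{app:cont} contains the proof. Two special cases show how \eqref{eq:main} relates to \eqref{eq:chow}.

\paragraph{Paths add in quadrature.}
Take $\beta=\lambda=c_0=0$ and put $\tilde\alpha^2=\gamma^2/(1+\varepsilon)$. Then
\[
\En_H(x)=\sum_{r=1}^H\binom Hr\left[\tilde\alpha^{\,r}\frac{(\ln1/x)^{r-1}}{(r-1)!}\right]^2 .
\]
Each path has exactly the size it has in \eqref{eq:chow}, but it is the squares that add. For $H\ge2$, the slope of $\sqrt{\En_H}$ at $x=1$ is zero, whereas that of the sum in \eqref{eq:chow} is negative. So even for uniform attention, the Jacobian norm is not proportional to the scalar model.

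\paragraph{The score pathway does not vanish.}
For $\theta=0$, Gaussian integration gives
\[
\mu_{\{l\}}=(1-2\beta^2\delta_l\nu_l)^{-m}\left(1+\frac{2m\beta^2\delta_l\nu_l}{1-2\beta^2\delta_l\nu_l}\right).
\]
The two summands come from differentiating the values and the scores, respectively. Under the standard scaling the second exceeds $\delta_l\nu_l$ times the first, however large the heads are.

\section{The Three Architectural Ingredients of the U-Shape}\label{sec:shape}

Throughout this section we assume (A1)--(A4). The proofs are in Appendix~\ref{app:shape}.

\subsection{Ingredient 1: Causal Masking (The Left Arm)}

\begin{proposition}\label{prop:left}
There is $C_H\in(0,\infty)$ such that $\sqrt{\En_H(x)}\sim C_H(\ln1/x)^{H-1}$ as $x\to0$.
\end{proposition}

The primacy exponent predicted in \cite{chow} is therefore correct for the full network.

\subsection{Ingredient 2: Residual Connections (The Anchor and the Floor)}

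By Theorems~\ref{thm:discrete} and~\ref{thm:cont}, the Jacobian norm of the last token exceeds that of a middle token by a factor of order $L$. This is the atom in \eqref{eq:chow}. Depth reduces the constant in this gap.

\begin{proposition}\label{prop:floor}
Fix all parameters except $H$. For every $x\in(0,1]$, the ratio $\En_H(x)/b_H$ is strictly increasing in $H$, and
\[
\frac{\En_H(x)}{b_H}\ \ge\ (1-4\beta^2)^{2m}\sum_{l\le H}\kappa_l\ \ge\ C^{-1}\ln(1+H),
\]
with $C$ independent of $H$ and $x$.
\end{proposition}

Thus the dead zone of order $1/(H-1)!$ proposed in \cite{chow} is absent. That factorial belongs to the one path that uses every attention sublayer.

\subsection{Ingredient 3: Slow Rotations (The Right Arm)}

Factor $f_l(t,g)=\psi_l(t)f^{\rm fast}_l(g)$ according to the slow and fast planes, and put
\[
Z_l=\int_0^1\psi_l(t)\,dt,\qquad
\zeta_l=\beta^2\delta_l\|q\|^2,\qquad
\Xi_l=(1+\zeta_l)e^{\zeta_l}\left(\frac{f_l^{\rm fast}(0)}{\int_\G f_l^{\rm fast}}\right)^2>0 .
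\]
The shape is decided by the condition
\begin{equation}\tag{U}\label{U}
\beta>0,\qquad c_H>0,\qquad\text{and }\ \omega_a\notin2\pi\Z\ \text{ for some slow plane }a .
\end{equation}

\begin{theorem}[The valley]\label{thm:valley}
Assume (A1)--(A4) and $H\ge2$.
\begin{enumerate}
\item[(i)] The slope at the right end is
\begin{equation}\label{eq:slope}
\En_H'(1)=\sum_{l=1}^Hw_{\{l\}}\,\E\left[\Xi_l\,\frac{(\psi_l(0)-\psi_l(1))^2\,(\psi_l(0)+\psi_l(1))}{Z_l^3}\right]\ge0 .
\end{equation}
\item[(ii)] If \eqref{U} holds, then $\En_H'(1)>0$, and the minimum of $\En_H$ is attained, only at points of $(0,1)$. If \eqref{U} fails, then $\En_H(x)>\En_H(1)$ for every $x<1$.
\item[(iii)] If no slow plane has $\omega_a\neq0$, or if $\beta c_H=0$, then $\En_H$ is strictly decreasing. When $\beta c_H=0$ it equals the profile without RoPE.
\item[(iv)] Suppose \eqref{U} holds, and fix all parameters except $\beta$. For sufficiently small $\beta$ there is $x_*\in(0,1)$ such that $\En_H$ strictly decreases on $(0,x_*]$ and strictly increases on $[x_*,1]$. As $\beta\to0$,
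\[
1-x_*\ \sim\ 4\beta^2\,\frac{\sum_lw_{\{l\}}\nu_lc_l}{\sum_{|\sigma|=2}w_\sigma}\sum_{a\ \rm slow}(1-\cos\omega_a).
\]
\end{enumerate}
\end{theorem}

Under \eqref{U}, the rising arm covers a positive fraction of the context. Removing RoPE from the same network makes the profile strictly decreasing.

The condition $c_H>0$ holds whenever $c_0>0$. It also holds for $c_0=0$ if the MLP uses GELU and $\lambda>0$, because then $\E\phi(X)\phi(X')\ge(\E\phi(X))^2>0$. For SwiGLU with $c_0=0$, every $c_l$ vanishes, and part (iii) proves the irrelevance of RoPE asserted in \cite{chow}.

\section{Conclusion and Future Work}

In the regime (A1)--(A4), the influence profile of an untrained transformer is given by \eqref{eq:main}. The causal mask produces the left arm, and the residual stream produces the spike at the last token. Slow rotations of a shared key component produce a right arm of macroscopic width.

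The next step is to allow tokens of non-vanishing frequency, for which the forward statistics may themselves depend on position. It would also be useful to follow the valley through training.

\section*{Limitations}

We prove no rate of convergence and report no experiments. Depth is fixed before the limit is taken, and the first $o(L)$ positions are not covered. Natural text has frequent words, so (A3) is an idealization. Networks with a bounded number of key--value heads are outside the model. The valley exists for every $\beta\in(0,1/4)$ under \eqref{U}, but we prove uniqueness only for small $\beta$, where it lies close to the end of the context.

\appendix

\section{Proof of the Discrete Law}\label{app:discrete}

Write $X\approx Y$ if $X-Y\to0$ in probability. Fix $2<p<p'$ with $2p'\beta<1$. Constants do not depend on $L$, $d$ or $\theta$.

We use two Gaussian bounds. Let $q,k\in\R^{2m}$ be independent centred isotropic Gaussians with coordinate variance at most $1$. For any rotation $R$,
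\begin{equation}\label{eq:mgf}
\E e^{tq^\top Rk}\le\E e^{t^2\|q\|^2/2}\le(1-t^2)^{-m}\qquad(|t|<1).
\end{equation}
Next, write the vectors $q,\bar k,k',\xi$ of sublayer $l$ as multiples of the four blocks of a standard Gaussian vector $\Gamma_l$. Since $c_l+\delta_l\le1$, we have $\|q\|(2\|\bar k\|+\|k'\|)\le\|\Gamma_l\|^2$. Hence
\begin{equation}\label{eq:env}
iP_l(i,n),\ \ i|\tilde P_l(i,n)|\ \le\ \Lambda_l:=C(1+\|\Gamma_l\|)^Ce^{\beta\|\Gamma_l\|^2},
\end{equation}
and $\E\Lambda_l^{p'}<\infty$ for every choice of $C$.

\subsection{The Derivative of One Head}

Fix $j$ with $x_0L\le j\le L$, and let $u\sim N(0,I_d)$ be independent of everything else. A dot on a quantity at position $i$ denotes its derivative with respect to $e_j$ in direction $u$, \emph{multiplied by $L$ if $i\ne j$}. Dotted quantities vanish for $i<j$. Normalization gives
\begin{equation}\label{eq:norm}
\dot z_i=\frac{\dot h_i-\ip{z_i}{\dot h_i}z_i}{\sqrt{|h_i|^2+\varepsilon}},\qquad
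|z_i|\le1,\qquad|\dot z_i|\le\varepsilon^{-1/2}|\dot h_i| .
\end{equation}
Differentiating the softmax gives $\dot o_i=B_i+V_i+U_i$ for $i>j$, and $\dot o_j=B_j/L+U_j$, where
\begin{align*}
B_i&=LA_{ij}\big[\dot v_j+\beta(q_i^\top R_{i-j}\dot k_j)(v_j-o_i)\big],\qquad
V_i=\sum_{n>j}A_{in}\dot v_n,\\
U_i&=\beta\sum_nA_{in}\big[\dot q_i^\top R_{i-n}k_n+\mathbf 1_{n>j}\,q_i^\top R_{i-n}\dot k_n\big](v_n-o_i).
\end{align*}

\begin{lemma}[Moments]\label{lem:mom}
At every sublayer, uniformly in the positions, $o_i$ has bounded moments of all orders and $iA_{in}$ has bounded $p'$-th moment. The following have bounded $p$-th moment: $|\dot h_i|$, $\dot o_i$, $B_i$, and $i$ times each summand of $V_i$ and $U_i$.
\end{lemma}

\begin{proof}
We use induction on the sublayer, starting from $\dot h_i=\mathbf 1_{i=j}u$. Condition on the prompt, on $u$ and on the earlier weights.

Jensen's inequality gives $(iA_{in})^{p'}\le i^{-1}\sum_{n'\le i}e^{p'(S_{in}-S_{in'})}$. By Cauchy--Schwarz and \eqref{eq:mgf}, its conditional mean is bounded. Given $A$, the vector $o_i$ is Gaussian with coordinate variance at most $1$.

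Every other factor in $B_i,V_i,U_i$ is a Gaussian projection, and each term contains exactly one dotted factor. Also $L/i\le1/x_0$ for $i\ge j$. By H\"older's inequality, $B_i$ has conditional $p$-norm at most $C|\dot h_j|$, and $i$ times the summand of index $n$ has conditional $p$-norm at most $C(|\dot h_i|+|\dot h_n|)$. Take expectations and apply Minkowski's inequality to bound $\dot o_i$. For an MLP unit, the bounds follow from the growth condition on $\phi$.

Finally, $\E|W\dot O_i|^p\le C\,\E|\dot O_i|^p\le C\,\E|\dot o_i|^p$, the last step by convexity.
\end{proof}

\begin{lemma}[Probes]\label{lem:probe}
Let a $d\times d$ matrix $T$, a scalar $\rho$ and a vector $z$ with $|z|\le1$ be jointly independent of $u$. If $|Tu|^2\approx\rho$, then $\|T\|_F^2/d\approx\rho$ and $\ip{Tu}z\approx0$.
\end{lemma}

\begin{proof}
Let $\tau_a$ be the eigenvalues of $T^\top T/d$, and let $u'$ be an independent copy of $u$. Then $|Tu|^2-|Tu'|^2\approx0$. The characteristic function of this difference at $1$ is
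\[
\E\prod_a(1+4\tau_a^2)^{-1/2}\le\E\Big(1+4\sum_a\tau_a^2\Big)^{-1/2}.
\]
The left side tends to $1$, so $\sum_a\tau_a^2\approx0$. Given $T$ and $z$, the variable $|Tu|^2$ has mean $\|T\|_F^2/d$ and variance $2\sum_a\tau_a^2$. The variable $\ip{Tu}z$ is centred, with variance at most $\max_a\tau_a$.
\end{proof}

\subsection{The Induction Hypothesis}

We control typical pairs of positions, which is why no relation between $d$ and $L$ is needed. Let $K,K',\dots$ be independent uniform positions in $\{1,\dots,L\}$, independent of everything else. Call these, together with $j$ and $L$, the \emph{marks}. Two marks are distinct if they have different names.

We claim that before and after every sublayer, for every mark $i$ distinct from $K$,
\begin{equation}\label{eq:H1}
|h_i|^2\approx s,\qquad\ip{h_i}{h_K}\approx\bar s,
\end{equation}
and
\begin{equation}\label{eq:H2}
\begin{gathered}
|\dot h_j|^2\approx b,\qquad\ip{\dot h_j}{\dot h_K}\approx0,\qquad\ip{\dot h_K}{\dot h_{K'}}\approx G_{KK'},\\
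|\dot h_K|^2\approx D_{KK},\qquad|\dot h_L|^2\approx D_{LL}.
\end{gathered}
\end{equation}
If $j=L$, we omit the mark $L$ and the last assertion.

The scalar $b$ and the $L\times L$ matrices $G,D$ are deterministic, and start at $1,0,0$. MLP sublayer $l$ replaces $(b,G,D)$ by $(\chi_lb,\bar\chi_lG,\chi_lD)$. Attention sublayer $l$ keeps $b$ and sets
\begin{equation}\label{eq:rec}
\begin{aligned}
G^+&=G+\kappa_l\,\E\big[b\,(\E'y)(\E'y)^\top+(\E'P_l)\,G\,(\E'P_l)^\top\big],\\
D^+&=D+\kappa_l\,\E\big[b\,yy^\top+P_lGP_l^\top\big].
\end{aligned}
\end{equation}
Here $y$ is column $j$ of $L\tilde P_l$, and $\E'$ averages over $q'$. The rows of $P_l$ are probability vectors, so \eqref{eq:env} shows that $G$ and $D$ have bounded entries. An entry vanishes if either index is below $j$.

We first check that the claim implies the theorem. Unroll the recursion. A term of the final $D$ leaves $b$ at sublayer $l_1$, passes through $\E'P_l$ at $l_2,\dots,l_{r-1}$, and enters $D$ at $l_r$. It collects $\bar\chi_l$ for $l_1\le l<l_r$, and $\chi_l$ for every other $l$. Its weight is therefore $w_\sigma$, and $D_{LL}$ is the quantity subtracted in \eqref{eq:discrete}. The final $b$ is $b_H$. Lemma~\ref{lem:probe} now gives Theorem~\ref{thm:discrete}.

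The claim holds initially by (A3). Assume that it holds on entering a sublayer. Let $\E_\F$ denote conditional expectation given the prompt, $u$, the marks and the earlier weights.

\subsection{Reduction to One Idealized Unit}

For vectors $O,O',h$ independent of $W$, the product $\ip{WO}{WO'}$ has mean $\ip O{O'}$ and variance at most $2|O|^2|O'|^2/d$. The product $\ip{WO}h$ is centred, with variance $|O|^2|h|^2/d$.

The units are conditionally i.i.d. By Lemma~\ref{lem:mom}, products of their outputs have bounded moments of order $p/2>1$. Truncation and Chebyshev's inequality therefore give, for marks $i,i'$,
\begin{equation}\label{eq:unit}
\ip{h_i^+}{h_{i'}^+}\approx\ip{h_i}{h_{i'}}+\gamma^2\E_\F\ip{o_i}{o_{i'}} .
\end{equation}
The same holds with dots on every vector, and with $\lambda$ in place of $\gamma$ for an MLP.

Put $\bar z=L^{-1}\sum_nz_n$. Averaging over $K$ in \eqref{eq:H1}, after normalization, gives $\ip{z_i}{\bar z}\approx c$ and $|\bar z|^2\approx c$. Lemma~\ref{lem:probe}, \eqref{eq:H2} and \eqref{eq:norm} give, for all marks,
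\begin{equation}\label{eq:orth}
\ip{\dot z_i}{z_{i'}}\approx0,\qquad\ip{\dot z_i}{\bar z}\approx0,\qquad
\ip{\dot z_i}{\dot z_{i'}}\approx\frac{\ip{\dot h_i}{\dot h_{i'}}}{s+\varepsilon}.
\end{equation}

Let $\mathbf Z$ be a finite list of images, under the matrices of one unit, of $\bar z$ and of vectors $z_i,\dot z_i$ at marks. We require that no matrix be applied at both marks $j$ and $L$. All lists used below have this property. Given $\F$, the list is centred Gaussian. Its covariance differs by $o(1)$, in probability, from that of the following \emph{ideal} list $\mathbf Z^\circ$:
\begin{itemize}
\item The image of $\bar z$ has coordinate variance $c$. The image of $z_i$ is that vector plus a Gaussian of coordinate variance $\delta=\nu-c$, independent for each mark. For a head we write $q_i=\bar q+q_i'$, $k_i=\bar k+k_i'$ and $v_i=\bar v+v_i'$.
\item Dotted images keep their true conditional covariances and are independent of undotted images. Images under different matrices are independent.
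\end{itemize}

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose $Y\approx\Phi(\mathbf Z)$. The function $\Phi$ may depend on $L$ and the marks, within a family that is bounded and equicontinuous on compact sets. If $Y$ and $\Phi(\mathbf Z^\circ)$ are uniformly integrable, then $\E_\F Y-\E_\F\Phi(\mathbf Z^\circ)\to0$ in mean.
\end{lemma}

\begin{proof}
Enlarging the probability space, write $\mathbf Z=\Sigma^{1/2}\Gamma$ and $\mathbf Z^\circ=(\Sigma^\circ)^{1/2}\Gamma$, with $\Gamma$ standard Gaussian given $\F$. The covariances are tight and $\Sigma\approx\Sigma^\circ$. Hence $\mathbf Z\approx\mathbf Z^\circ$, and so $Y\approx\Phi(\mathbf Z^\circ)$. Uniform integrability gives convergence in mean.
\end{proof}

In each application, $Y$ and $\Phi(\mathbf Z^\circ)$ are products of two factors with bounded $p$-th moment, and so are uniformly integrable. Except in Step~1 below, these bounds come from Lemma~\ref{lem:mom} and, for the ideal list, from the same H\"older argument with \eqref{eq:env}. Convergence in mean is preserved when we average over a uniform mark.

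\subsection{The MLP Sublayer}

Here $\dot o_i=\nabla\phi(W_1z_i)^\top W_1\dot z_i$. For the pairs of distinct marks in \eqref{eq:H1} and \eqref{eq:H2}, Lemma~\ref{lem:transfer} gives
\[
\E_\F\,o_io_{i'}\approx\E\phi(X)\phi(X'),\qquad
\E_\F\,\dot o_i\dot o_{i'}\approx\ip{\dot z_i}{\dot z_{i'}}\,\E\,\nabla\phi(X)^\top\nabla\phi(X').
\]
For equal marks, replace $X'$ by $X$. Together with \eqref{eq:unit} and \eqref{eq:orth}, these are the claimed updates.

\subsection{The Attention Sublayer}

Below, $K$ and $K'$ are distinct from the marks $i$ and $i'$.

\paragraph{Step 1: the softmax denominator.}
For $n\le i$ put
\[
\Delta_n=e^{S_{in}}-\exp\big(\beta q_i^\top R_{i-n}\bar k+\tfrac12\beta^2\delta\|q_i\|^2\big),
\]
and put $\Delta_n=0$ for $n>i$. Both terms have bounded $p$-th moment, under the true and the ideal law. For the first, use \eqref{eq:mgf}. For the second, integrate $\bar k$ and use $(p^2+p)\beta^2<1$.

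Under the ideal law, $\Delta_K$ and $\Delta_{K'}$ are independent and centred given $\F$, $q_i$ and $\bar k$. Lemma~\ref{lem:transfer} yields
\[
\E\Big(\frac1L\sum_n\Delta_n\Big)^2=\E\,\Delta_K\Delta_{K'}\to0 .
\]
The ratio $L/i$ is tight. The average over $n\le i$ of the second term of $\Delta_n$ is at least $e^{-\beta\|q_i\|\|\bar k\|}$. So for every mark $n$,
\begin{equation}\label{eq:a}
iA_{in}\approx i\,a_{in},\qquad
a_{in}:=\mathbf 1_{n\le i}\,\frac{\exp\big(\beta q_i^\top R_{i-n}k_n-\frac12\beta^2\delta\|q_i\|^2\big)}{\sum_{n'\le i}\exp(\beta q_i^\top R_{i-n'}\bar k)} .
\end{equation}
The functions $ia_{in}$ of $(q_i,k_n,\bar k)$ are bounded and equicontinuous on compact sets, uniformly in $i,n,\theta$. Under the ideal law, averaging $a_{in}$ over $k_n'$ gives $P_l(i,n)$ built from the query $q_i$.

\paragraph{Step 2: the forward pass.}
We have
\[
\E\Big|\frac iL(o_i-\bar v)\Big|^2=\E\big[iA_{iK}\;iA_{iK'}\,\ip{v_K-\bar v}{v_{K'}-\bar v}\big].
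\]
Apply \eqref{eq:a} and Lemma~\ref{lem:transfer}. Under the ideal law, $v_K'$ is centred and independent of all other factors, so the right side tends to zero. Thus $o_i\approx\bar v$ and $\E_\F\ip{o_i}{o_{i'}}\approx c$. By \eqref{eq:unit}, this proves \eqref{eq:H1} after the sublayer.

\paragraph{Step 3: the terms that vanish.}
Write $\E|U_i|^2$ in the same way, as the expected inner product of $L$ times summand $K$ with $L$ times summand $K'$. Replace $A$ by $a$ and $o_i$ by $\bar v$, and apply Lemma~\ref{lem:transfer}. The factor $v_K'$ is again centred and independent of the rest. Hence $\E|U_i|^2\to0$ for every mark $i$, where $U_i=0$ if $i<j$.

In particular $\E|\dot o_j|^2\to0$. This proves the first two assertions of \eqref{eq:H2} after the sublayer.

\paragraph{Step 4: the terms that remain.}
Let $i,i'$ be two uniform marks, equal or distinct, or let both be $L$. A uniform mark equals $j$ with probability $1/L$. If either position is below $j$, both sides of the required assertion vanish. So we may work on the event $i,i'>j$.

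Apply Lemma~\ref{lem:transfer} to $\ip{B_i}{B_{i'}}$, and integrate $\dot v_j$, $\dot k_j$ and $v_j'$. This gives
\[
\E_\F\ip{B_i}{B_{i'}}\approx\frac{bL^2}{s+\varepsilon}\,
\E^\circ\big[a_{ij}a_{i'j}\,(1+\beta^2\delta\,q_i^\top R_{i-i'}q_{i'})\big],
\]
where $\E^\circ$ is the conditional expectation under the ideal law. For $\xi\sim N(0,\delta I_{2m})$,
\[
1+\beta^2\delta\,q_i^\top R_{i-i'}q_{i'}=\E_\xi\big[(1+\beta q_i^\top R_{i-j}\xi)(1+\beta q_{i'}^\top R_{i'-j}\xi)\big].
\]
Moreover, $a_{ij}(1+\beta q_i^\top R_{i-j}\xi)$ is $\tilde P_l(i,j)$ built from $q_i$ and $k_j'$. Equal marks have the same query. Distinct marks share $\bar q$ and have independent vectors $q'$. After multiplication by $\gamma^2$, we obtain the first term of the increment in \eqref{eq:rec}: that of $D$ for equal marks, and that of $G$ for distinct marks.

Next, $\ip{V_i}{V_{i'}}$ is the average over $K,K'$ of $\mathbf 1_{K,K'>j}\,L^2A_{iK}A_{i'K'}\ip{\dot v_K}{\dot v_{K'}}$. By \eqref{eq:H2}, \eqref{eq:orth} and Lemma~\ref{lem:mom}, the difference $\ip{\dot z_K}{\dot z_{K'}}-G_{KK'}/(s+\varepsilon)$ tends to zero in mean. Apply Lemma~\ref{lem:transfer} and integrate $k'_K$ and $k'_{K'}$ to get
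\[
\E_\F\ip{V_i}{V_{i'}}\approx\frac1{s+\varepsilon}\sum_{n,n'>j}\E^\circ\big[P_l(i,n)P_l(i',n')\big]\,G_{nn'} .
\]
The two rows of $P_l$ are built from $q_i$ and $q_{i'}$, respectively. Including the terms with $n=j$ or $n'=j$ changes the sum by $O(1/L)$. This gives the second term of the increment in \eqref{eq:rec}.

Finally, by the same lemma, $\E_\F\ip{B_i}{V_{i'}}$ differs by $o(1)$ in mean from the average over $K$ of a bounded multiple of $\ip{\dot z_j}{\dot z_K}$. That inner product tends to zero in mean, so the cross terms vanish.

With \eqref{eq:unit} and Step~3, this proves the remaining assertions of \eqref{eq:H2} and completes the induction. \qed

\section{Proof of the Continuous Law}\label{app:cont}

\paragraph{Equidistribution.}
Note that $\theta_{\rm fast}\in\G$. For continuous $\Phi$ on $[0,1]\times\G$,
\begin{equation}\label{eq:weyl}
\frac1L\sum_{n_0\le n<n_1}\Phi\Big(\frac nL,\,g_0+n\theta_{\rm fast}\Big)-\int_{n_0/L}^{n_1/L}\!\!\int_\G\Phi\longrightarrow0 .
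\end{equation}
The convergence is uniform in $0\le n_0\le n_1\le L$, in $g_0\in\G$, and over compact families of $\Phi$.

This is Weyl's argument. By Stone--Weierstrass it suffices to take a smooth function of the first variable times a character. A character trivial on $\G$ gives a Riemann sum. Any other character comes from an integer vector of the second kind in (A4). Its geometric sums are $o(L)$, and summation by parts finishes the proof.

\paragraph{The limit of a path.}
Fix the Gaussian vectors, and pass to a subsequence on which $(L-j)\theta_{\rm fast}\to g_*\in\G$. With $i_0=j$ and $i_r=L$,
\[
L(P_{l_r}\cdots\tilde P_{l_1})_{L,j}=\frac1{L^{r-1}}\sum_{j\le i_1\le\dots\le i_{r-1}\le L}
\eta_{l_1}((i_1-j)\theta)\prod_{n=1}^rLP_{l_n}(i_n,i_{n-1}).
\]
The slow angles satisfy $n\theta_{\rm slow}=(n/L)\omega+o(1)$ uniformly for $n\le L$. Apply \eqref{eq:weyl} first to the denominators and then to each summation variable. The limit is
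\[
\int_{x<y_1<\dots<y_{r-1}<1}F_\sigma^{g_*}(x,y_1,\dots,y_{r-1})\prod_{n<r}\frac{dy_n}{y_n},
\]
where $F_\sigma^{g_*}$ is $F_\sigma$ with $g_r$ shifted by $g_*$. By \eqref{eq:env}, the sums are dominated by $C\prod_{l\in\sigma}\Lambda_l$, which is square integrable. So the expectation in \eqref{eq:discrete} converges to the corresponding expectation for this integral.

Now rotate $\bar k,k',\xi$ of sublayer $l_r$ by the fast angles $-g_*$. This preserves their law, and it preserves the denominator by invariance of Haar measure. It commutes with $\E_\sigma$ and removes $g_*$. The limit is therefore the same on every subsequence.

The substitution $y_n=x^{u_n}$ turns the integral into $\bar F_\sigma(x)(\ln1/x)^{r-1}/(r-1)!$. With Theorem~\ref{thm:discrete}, this proves \eqref{eq:main}.

\paragraph{Regularity.}
At $\beta=0$ we have $F_\sigma=1$. A derivative of fixed order, in $\beta$ or the $y_n$, of any exponential in $F_\sigma$ is bounded by that exponential times a polynomial in $\|\Gamma_l\|$. The same holds for each denominator, since it is an average of such exponentials.

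Enlarge $C$ in \eqref{eq:env} and integrate the $\beta$-derivative from $0$. We find that $F_\sigma-1$ and its $y$-derivatives of order at most two are bounded on $[0,1]^r$ by
\begin{equation}\label{eq:reg}
\beta\prod_{l\in\sigma}\Lambda_l .
\end{equation}
By dominated convergence, $\mu_\sigma$ is $C^2$ on $(0,1]$ and tends to $\E[(\E_\sigma F_\sigma(0,\dots,0))^2]$ as $x\to0$.

The average of $\eta_l$ over $(k',\xi)$ is $1$, and the other factors are positive. Hence $\E F_\sigma>0$ on $[0,1]^r$. By Jensen's inequality, $\mu_\sigma$ and its limit at $0$ are positive. \qed

\section{Proofs of the Shape Results}\label{app:shape}

\subsection{The Left Arm and the Floor}

As $x\to0$, the path $\{1,\dots,H\}$ dominates \eqref{eq:main}. This proves Proposition~\ref{prop:left}.

For Proposition~\ref{prop:floor}, note that neither $w_\sigma/b_H$ nor $\mu_\sigma$ depends on $H$. A new block adds nonnegative terms to $\En_H/b_H$, and the term of the new singleton is positive.

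The average of $\eta_l^2$ over $(k',\xi)$ is $(1+\zeta_l)e^{\zeta_l}\ge1$. By Jensen's inequality, Cauchy--Schwarz and \eqref{eq:mgf},
\[
\mu_{\{l\}}(x)\ge\left(\int_0^1\!\!\int_\G\E\,\frac{f_l(t,g)}{f_l(1-x,0)}\,dg\,dt\right)^{-2}\ge(1-4\beta^2)^{2m}.
\]
Also $w_{\{l\}}/b_H=\kappa_l$. Each sublayer increases $s$ by a bounded amount, so $\kappa_l\ge1/(Cl)$. Summing over $l$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:valley}}

\paragraph{(i) The slope.}
A path with $r\ge2$ carries the factor $(\ln1/x)^{2r-2}$, so its value and derivative vanish at $x=1$. For a singleton, dropping the index $l$,
\[
\mu(x)=\E\big[\Xi\,\psi(1-x)^2/Z^2\big].
\]
The pair $(\Xi,\psi)$ has two symmetries. Rotating the slow part of $\bar k$ by $t_0\omega$ replaces $\psi(t)$ by $\psi(t+t_0)$. Reflecting both $q$ and $\bar k$ in one axis of every slow plane replaces $\psi(t)$ by $\psi(-t)$. Both operations preserve the Gaussian law and leave $\Xi$ unchanged.

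The first symmetry gives
\begin{equation}\label{eq:window}
\mu(x)=\E\left[\Xi\,\psi(0)^2\Big(\int_{x-1}^x\psi(t)\,dt\Big)^{-2}\right].
\end{equation}
Since $|\psi'|\le C\beta\|q\|\|\bar k\|\psi$, the logarithmic derivative of the integral is at most $C\beta\|q\|\|\bar k\|$ in absolute value. The derivative of the integrand in \eqref{eq:window} is thus dominated by $\Lambda_l^2$, and
\[
\mu'(1)=2\,\E\big[\Xi\,\psi(0)^2(\psi(0)-\psi(1))/Z^3\big].
\]
Together, the two symmetries allow us to replace $\psi(t)$ by $\psi(1-t)$. This exchanges $\psi(0)$ and $\psi(1)$ and fixes $Z$. Averaging the two expressions for $\mu'(1)$ gives \eqref{eq:slope}.

\paragraph{(ii) The dichotomy.}
Term $l$ of \eqref{eq:slope} is positive unless $\psi_l(0)=\psi_l(1)$ almost surely. A direct computation gives
\begin{equation}\label{eq:var}
\E\big(\ln\psi_l(0)-\ln\psi_l(1)\big)^2=4\beta^2\nu_lc_l\sum_{a\ \rm slow}(1-\cos\omega_a).
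\end{equation}
Under \eqref{U} this is positive for $l=H$, so $\En_H'(1)>0$. The function $\En_H$ is continuous and diverges at $0$. It therefore attains its minimum, and not at $x=1$.

Suppose \eqref{U} fails. Since $\bar s$ never decreases, $c_H=0$ forces every $c_l$ to vanish. So in every case each $\psi_l$ is $1$-periodic, and \eqref{eq:window} is constant in $x$. The longer paths vanish at $x=1$ and are positive for $x<1$. Hence $\En_H(x)>\En_H(1)$.

\paragraph{(iii) The monotone cases.}
If every $\omega_a$ is zero, or if $\beta=0$, then $F_\sigma$ is constant in its arguments, and at $\beta=0$ it equals $1$.

If $c_H=0$, then $f_l\equiv1$ and $q=q'$. For $r=1$, the value $\E\eta_l(\varphi)^2$ is independent of $\varphi$. For $r\ge2$, the average of $\eta_{l_1}(\varphi)$ over $q'$ is independent of $\varphi$, by rotation invariance. So $\mu_\sigma$ has the value it takes at $\theta=0$.

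In each case every $\mu_\sigma$ is a positive constant, and \eqref{eq:main} is strictly decreasing.

\paragraph{(iv) Uniqueness and location.}
Use the variable $T=\ln(1/x)$. For $u\in[0,1]$ we have $|\partial_Te^{-Tu}|\le\min(1,1/T)$ and $|\partial_T^2e^{-Tu}|\le1$. By \eqref{eq:reg}, uniformly in $T\ge0$ and $\beta\le1/8$,
\[
|\mu_\sigma-1|+(1+T)|\partial_T\mu_\sigma|+|\partial_T^2\mu_\sigma|\le C\beta .
\]
For $r\ge2$ and small $\beta$ it follows that
\[
\partial_T(T^{2r-2}\mu_\sigma)=T^{2r-3}\big[(2r-2)\mu_\sigma+T\partial_T\mu_\sigma\big]\ge T^{2r-3}.
\]
Put $w_{(2)}=\sum_{|\sigma|=2}w_\sigma>0$. Then $\partial_T\En_H\ge w_{(2)}T-C_1\beta$, which is positive for $T\ge T_1:=2C_1\beta/w_{(2)}$. On $[0,T_1]$ we have $\partial_T^2\En_H=2w_{(2)}+O(\beta)>0$. At $T=0$ we have $\partial_T\En_H=-\En_H'(1)<0$.

So $\partial_T\En_H$ has exactly one zero $T_*$, where it changes from negative to positive, and
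\[
T_*=\frac{\En_H'(1)}{2w_{(2)}+O(\beta)} .
\]
As $\beta\to0$, the quantities $\Xi_l$, $Z_l$ and $\psi_l$ tend to $1$. Dominated convergence in \eqref{eq:slope}, together with \eqref{eq:var}, gives
\[
\En_H'(1)\sim8\beta^2\sum_lw_{\{l\}}\nu_lc_l\sum_{a\ \rm slow}(1-\cos\omega_a).
\]
Since $1-x_*=1-e^{-T_*}\sim T_*$, the stated location follows. \qed

\end{document}
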